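# DIMENSION-FREE ACCURACY OF φ-DIVERGENCE PENALTIES IN STOCHASTIC PROGRAMMING WITH LOG-CONCAVE DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The φ-divergence penalty of Ben-Tal and Teboulle replaces a program with random right-hand side by a deterministic one, in which the mean of the data can be shifted at a price. We compare this surrogate with the certainty equivalent of the random optimal value. The value function is assumed convex and the density of the data log-concave. Neither symmetry nor independence is needed.

Let φ be a finite kernel that does not vanish identically on $[1,\infty)$. We prove that the certainty equivalent always lies between the surrogate and a noisy, rescaled copy of it, with constants depending only on φ, if and only if φ satisfies an explicit growth condition. For divergences of order $\alpha>0$ the condition is $\alpha\ge1$.

For every kernel with $\phi(1/2)\le\phi(2)$, we also determine the risk-averse certainty equivalent up to a universal dilation of the data. It is the larger of the expected value and a deterministic penalized value.

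**Key Words:** Stochastic Programming, φ-divergence, Certainty Equivalent, Log-concave Measures, Convex Order, Mutual Information.

## 1. Introduction

Let $b$ be a random vector in $\mathbb R^m$ with law $P$, and consider the program

$$\text{(SP-RHS)}\qquad \inf\{g_0(x):\ g(x)\ge b\}.$$

The mean of $b$ can be absorbed into $g$, so we take $Eb=0$. Ben-Tal and Teboulle [5], extending [4], proposed the surrogate

$$(DP)_\phi\qquad \inf_x\{g_0(x)+P_\phi(x)\},\qquad P_\phi(x)=p\inf\{I_\phi(Q):\ E_Qb\le g(x)\},$$

where $p>0$ and $I_\phi(Q)$ is the φ-divergence of $Q$ from $P$. Introduce the value function and the price of a shift of the mean,

$$v(z)=\inf\{g_0(x):\ g(x)\ge z\},\qquad \Pi_\phi(z)=\inf\{I_\phi(Q):\ E_Qb=z\}.$$

The optimal value of the surrogate is then

$$\inf (DP)_\phi=\inf_z\{v(z)+p\,\Pi_\phi(z)\}.\tag{1.1}$$

The dual problem found in [5] is $\sup_{y\ge0}S_p(h_b(y))$. Here $h_b$ is the Lagrangian dual function, and $S_p$ is what is now called the optimized certainty equivalent. If $v$ is closed, proper and convex, the random optimal value is $v(b)=\sup_{y\ge0}h_b(y)$. The supremum does not commute with $S_p$, and one obtains only $\inf(DP)_\phi\le S_p(v(b))$. Whether the surrogate is faithful to the stochastic program therefore depends on the following questions.

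1. Is there a reverse inequality whose constants do not deteriorate as $m$ grows?
2. For exactly which kernels φ does it hold?
3. Does the same price $\Pi_\phi$ serve a decision maker who is averse to high costs?

The difficulty is that a cheap distribution with mean $z$ may be much more dispersed than $P$, and $\Pi_\phi$ does not record this. The literal translate of $P$ has the right dispersion, but its divergence may be infinite.

We answer the three questions for log-concave $P$. After preliminaries in Section 2, we prove a translation theorem in Section 3. If a mean $z$ can be reached at relative entropy $t$, then it can be reached at relative entropy at most $5t$ by a law that is dominated in the convex order by $z+4b$. The factor 4 can be replaced by any $\kappa>1$, with a corresponding change of the factor 5.

Section 4 treats finite kernels that do not vanish identically on $[1,\infty)$. We prove that

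$$\inf_z\{v(z)+p\Pi_\phi(z)\}\ \le\ S_p(v(b))\ \le\ \inf_z\{Ev(cz+4b)+p\Pi_\phi(z)\}$$

holds with some $c=c(\phi)>0$, for all log-concave $P$, all closed proper convex $v$ and all $p$, exactly when φ satisfies the growth condition (G) of Section 2. The entropic and quadratic kernels satisfy it. The Hellinger and variation kernels do not.

Section 5 gives a two-sided estimate of the risk-averse certainty equivalent. It requires only $\phi(1/2)\le\phi(K)$ for some $K\ge1$, and its constant depends only on $K$. Section 6 returns to (SP-RHS), and shows also that the entropic penalty bounds from below the probability of feasibility within an explicit tolerance.

For Gaussian $P$ the translation theorem is immediate from the Cameron–Martin formula. For general log-concave laws, the closest earlier result is the comparison of weak and strong moments. It was proved for the Euclidean norm by Paouris [14], conjectured for all norms by Latała [10], and proved for all seminorms by Zhang [16], who also works with relative entropy and mutual information. It is an upper-tail estimate, and we use a one-sided version of it (Lemma 5.1). Sections 3 and 4 need an estimate in the other direction, namely a lower bound for the probability of a displaced convex set. This is related to the program of Mendelson, Milman and Paouris [13], whose general bounds depend on the dimension. See [3] for Sudakov minoration under unconditional symmetry.

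Several of our tools are borrowed. Transport under an information constraint appears in [2]. Fixing the law of the maximizing linear functional follows Liu [11] and the convex-order argument of van Handel described there. Posterior resampling is a standard Bayesian device, used for suprema of processes by Zadik and by Liu and Zadik (see [11]). Lemma 3.2 is an entropy-increment argument in the spirit of the measure decompositions in [8], applied here to two measures at once.

## 2. The φ-Penalty of a Log-Concave Vector

From now on, $b$ has a log-concave density on $\mathbb R^m$ and $Eb=0$. In particular $Ee^{a|b|}<\infty$ for some $a>0$.

A *kernel* is a lower semicontinuous convex function $\phi:[0,\infty)\to[0,\infty]$ with $\phi(1)=0$. The letter $Q$ denotes a probability measure with finite first moment and density $L=dQ/dP$, and $I_\phi(Q)=E\phi(L)$. The subscript $E$ refers to the entropic kernel, so $I_E(Q)=E\,L\log L$. We set $I_E=\infty$ for laws that are not absolutely continuous with respect to $P$. Define

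$$S_p(X)=\inf_Q\{E_QX+pI_\phi(Q)\},\qquad R_p(X)=\sup_Q\{E_QX-pI_\phi(Q)\},$$

where $Q$ ranges over laws of finite divergence. The first is the variational form of $p\sup_\eta\{\eta+Eu(X/p-\eta)\}$ with $u(t)=-\phi^*(-t)$; see [5], [6]. The second is its risk-averse counterpart for costs. Only the variational forms are used below.

The function

$$\psi(t)=e^{-t}\phi(e^t),\qquad t\ge0,$$

is nondecreasing. Our growth condition is:

$$\text{(G)}\qquad\text{for some }C\ge1,\quad \lambda\,\psi(t)\le\psi(C\lambda t)\quad\text{for all }\lambda\ge1,\ t\ge C.$$

It holds whenever $\psi(t)/t$ is eventually nondecreasing.

| Divergence | Kernel $\phi(r)$ | Order of $\psi(t)$ | (G) |
|---|---|---|---|
| Entropic | $r\log r-r+1$ | $t$ | yes |
| Quadratic | $\frac12(r-1)^2$ | $e^t$ | yes |
| Order $\alpha>1$ | $\frac{r^\alpha-\alpha r+\alpha-1}{\alpha-1}$ | $e^{(\alpha-1)t}$ | yes |
| Order $0<\alpha<1$ | same formula | $1$ | no |
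| Hellinger | $(1-\sqrt r)^2$ | $1$ | no |
| Variation | $\lvert r-1\rvert$ | $1$ | no |

TABLE 2.1. The growth condition for standard kernels. All of them satisfy $\phi(1/2)\le\phi(2)$.

For an integrable random vector $\xi$, write $Q\preceq\xi$ if $E_Qv\le Ev(\xi)$ for every closed proper convex $v$. By monotone convergence it suffices to test *polyhedral* $v$, meaning maxima of finitely many affine functions. Passing to $\max(v,-n)$, one may also assume that $v$ is bounded below.

We use the following known facts. Mutual information is denoted by $I(X;Y)$.

**(F1)** $I_E$ is convex, its sublevel sets are weakly compact, and $E_Qf\le I_E(Q)+\log Ee^{f}$ for $f\ge0$ [7, Section 1.4].

**(F2)** Let $X\sim Q$, let $Y$ take finitely many values with law $\pi$, and let $Q_y$ be the law of $X$ given $Y=y$. Then
$$\sum_y\pi_yI_E(Q_y)=I_E(Q)+I(X;Y).$$

**(F3)** For convex sets $A,A'$ and $0<\varepsilon<1$, one has $P((1-\varepsilon)A+\varepsilon A')\ge P(A)^{1-\varepsilon}P(A')^\varepsilon$ [15].

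**(F4)** Let $\alpha,\beta$ have finite second moments, and let $0<\varepsilon<1$. There is a coupling $X_0\sim\alpha$, $X_1\sim\beta$ such that
$$I_E\big(\text{law of }(1-\varepsilon)X_0+\varepsilon X_1\big)\le(1-\varepsilon)I_E(\alpha)+\varepsilon I_E(\beta).$$
This is displacement convexity [12], [1, Section 9.4]. By induction it extends to convex combinations of finitely many random vectors.

Two consequences of the convexity of φ will be needed. If $0\le H\le e^s$ and $EH=1$, then

$$E\phi(H)\le\psi(s)+\phi(0),\qquad E\phi\big(\tfrac{1+H}2\big)\le\psi(s)+\phi(\tfrac12).\tag{2.1}$$

Next, let $L_1=\min(L,T)$ for a random variable $T\ge1$, and let $\theta=E(L-L_1)$. Since φ is nondecreasing on $[1,\infty)$,

$$E\phi(L_1)\le I_\phi(Q),\qquad \phi(1+\theta)\le E\phi(1+L-L_1)\le I_\phi(Q).\tag{2.2}$$

**Proposition 2.1.** *Let $v:\mathbb R^m\to\mathbb R$ be convex and let $I_E(Q)\le t$. Then*
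$$P\{v(b)\le E_Qv\}\ge e^{-2t-2}.$$

*Proof:* Assume $E_Qv<\infty$ and put $F(a)=P\{v(b)\le a\}$. By (F3), $-\log F$ is convex. Since $P\{F(v(b))\le r\}\le r$, we have $E\,F(v(b))^{-1/2}\le2$. Jensen's inequality and (F1) give
$$-\log F(E_Qv)\le E_Q[-\log F(v)]\le2t+2\log2.\qquad\square$$

Define the convex sets

$$B_t=\{E_Qb:\ I_E(Q)\le t\},\qquad Z_s=\{E[Hb]:\ 0\le H\le e^s,\ EH=1\}.$$

Both contain $0$, and $Z_s$ is compact. Mixing $Q$ with $P$ shows that $B_{\lambda t}\subset\lambda B_t$ for $\lambda\ge1$.

**Proposition 2.2.** *If $s\ge4$ and $\lambda\ge\max(1,4t/s)$, then $B_t\subset\lambda Z_s$.*

*Proof:* Let $z\in B_{s/4}$ and $y\in\mathbb R^m$. By Proposition 2.1, the event $\{y\cdot b\le y\cdot z\}$ has probability at least $e^{-s}$. The conditional mean of $b$ on this event is a point $z'\in Z_s$ with $y\cdot z'\le y\cdot z$. By separation, $z\in Z_s$. Finally, $B_t\subset\lambda B_{s/4}$. □

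**Proposition 2.3.** *If $L\le2$ and $E_Qb=z$, then $Q\preceq z+4b$.*

*Proof:* Let $v$ be polyhedral and let $y\in\partial v(z)$. Put $w(x)=v(z+x)-v(z)-y\cdot x$, so that $w\ge0=w(0)$. We must show that $E_Qw(b-z)\le Ew(4b)$.

The function $2-L$ is a density bounded by 2, and $E[(2-L)b]=-z$. Hence $w(-2z)\le2Ew(2b)$, and
$$E_Qw(b-z)\le\tfrac12E_Qw(2b)+\tfrac12w(-2z)\le2Ew(2b)\le Ew(4b).\qquad\square$$

## 3. A Translation Theorem for the Entropic Penalty

Let $\pi$ be a finitely supported probability on $\mathbb R^m$. It may be thought of as the law of a Lagrange multiplier. For a law $\alpha$ with finite second moment and $0\le c\le\infty$, put

$$W_\alpha(c)=\sup\{E\,X\cdot Y:\ X\sim\alpha,\ Y\sim\pi,\ I(X;Y)\le c\}.$$

The dependence on $\pi$ is suppressed. This function is nondecreasing, it is constant for $c\ge\log|\operatorname{supp}\pi|$, and $W_\alpha(0)=EX\cdot EY$.

**Lemma 3.1.**

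(a) *If $\pi$ is supported in the unit ball, then $W_\alpha(c)-W_\alpha(0)\le(2c\,E_\alpha|X|^2)^{1/2}$.*

(b) *Let $X_0\sim\alpha$, $X_1\sim\beta$ and $Y\sim\pi$ be jointly distributed, and let $M=(1-\varepsilon)X_0+\varepsilon X_1$ with $0<\varepsilon<1$. If $I(M;Y)\le c$, then*
$$E\,M\cdot Y\le(1-\varepsilon)W_\alpha(c)+\varepsilon W_\beta(c).$$

*Proof:* (a) Pinsker's inequality gives $E\,|E[Y|X]-EY|^2\le2I(X;Y)$. Apply the Cauchy–Schwarz inequality to $E\,X\cdot(E[Y|X]-EY)$.

(b) Draw $Y'$ from the conditional law of $Y$ given $M$, conditionally independently of $(X_0,X_1)$. Then $(M,Y')$ has the law of $(M,Y)$. By data processing, $I(X_i;Y')\le I(M;Y')\le c$ for $i=0,1$. Now expand $E\,M\cdot Y'$. □

For $\kappa>1$ define

$$\Gamma(\kappa)=\frac{\kappa+1}{(\sqrt\kappa-1)^2}.$$

Thus $\Gamma(4)=5$, and $\Gamma(\kappa)\to1$ as $\kappa\to\infty$.

A *splitting* of $(P,Q)$ is a finite family $(w_j,\alpha_j,\beta_j)$ of positive weights and probability measures such that $\sum w_j\alpha_j=P$ and $\sum w_j\beta_j=Q$. The next lemma is the main step. It finds a splitting of moderate entropy in which each piece of $Q$ is, up to a small error, at most $\kappa$ times as dispersed as the matching piece of $P$.

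**Lemma 3.2.** *Let $dQ/dP$ be bounded, and let $\kappa>1$, $\Gamma'>\Gamma(\kappa)$ and $\delta>0$. There are a splitting of $(P,Q)$ and numbers $e_j\ge0$ such that*
$$\sum w_jI_E(\beta_j)\le\Gamma' I_E(Q),\qquad\sum w_je_j\le\delta,$$
*and such that, for every $j$ and every finitely supported $\pi$ in the unit ball,*
$$W_{\beta_j}(\infty)-W_{\beta_j}(0)\le\kappa\,[W_{\alpha_j}(\infty)-W_{\alpha_j}(0)]+e_j.\tag{3.1}$$

*Proof:* Put
$$\rho=\sqrt\kappa,\qquad\varepsilon=\frac1{\kappa+1},\qquad\gamma=\frac{1-\varepsilon}\rho+\varepsilon\rho=1-\frac1{\Gamma(\kappa)},\qquad\gamma'=1-\frac1{\Gamma'}.$$
Then $\gamma<\gamma'<1$. Every measure in a splitting has bounded density with respect to $P$. For a pair of such measures define
$$A(\alpha,\beta)=(1-\varepsilon)I_E(\alpha)+\varepsilon I_E(\beta),\qquad D(\alpha,\beta)=\inf I_E(\text{law of }M).$$
The infimum is over all couplings $X_0\sim\alpha$, $X_1\sim\beta$, with $M=(1-\varepsilon)X_0+\varepsilon X_1$. By (F4), $0\le D\le A$.

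*Step 1: choice of the splitting.* Give each splitting the score
$$\sum w_j[\gamma'D(\alpha_j,\beta_j)-A(\alpha_j,\beta_j)].$$
The score is at most $-(1-\gamma')\sum w_jA(\alpha_j,\beta_j)\le0$. The trivial splitting has score at least $-\varepsilon I_E(Q)$.

Fix $\eta>0$. Choose a splitting whose score is within $\eta$ of the supremum and is no less than the trivial score. Then
$$(1-\gamma')\,\varepsilon\sum w_jI_E(\beta_j)\le\varepsilon I_E(Q),$$
which is the required entropy bound.

*Step 2: excess dispersion raises the score.* Call $c>0$ *bad* for $(\alpha,\beta)$ if, for some finitely supported $\pi$ in the unit ball,
$$W_\beta(\rho c)-W_\beta(c)>\kappa\,[W_\alpha(c)-W_\alpha(c/\rho)].\tag{3.2}$$
Suppose that $c$ is bad. Since $\kappa=(1-\varepsilon)/\varepsilon$, there are couplings $(X_0,Y)$ of $(\alpha,\pi)$ and $(X_1,Y)$ of $(\beta,\pi)$ with $I(X_0;Y)\le c/\rho$, $I(X_1;Y)\le\rho c$ and
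$$(1-\varepsilon)E\,X_0\cdot Y+\varepsilon E\,X_1\cdot Y>(1-\varepsilon)W_\alpha(c)+\varepsilon W_\beta(c).\tag{3.3}$$
Let $\alpha_y,\beta_y$ be the conditional laws given $Y=y$. By (F2),
$$\sum\pi_yA(\alpha_y,\beta_y)\le A(\alpha,\beta)+\gamma c.$$

Now couple $\alpha_y$ and $\beta_y$ arbitrarily for each $y$. This defines a joint law of $(X_0,X_1,Y)$ in which $E\,M\cdot Y$ is the left side of (3.3). Lemma 3.1(b) forces $I(M;Y)>c$. Also, $(X_0,X_1)$ is a coupling of $(\alpha,\beta)$. Applying (F2) to $M$ and minimizing over the conditional couplings, we obtain
$$\sum\pi_yD(\alpha_y,\beta_y)\ge D(\alpha,\beta)+c.$$
Hence replacing a piece $(w,\alpha,\beta)$ by the pieces $(w\pi_y,\alpha_y,\beta_y)$ raises the score by at least $(\gamma'-\gamma)wc$.

*Step 3: summation over scales.* Let $c_j$ be the supremum of the bad values for $(\alpha_j,\beta_j)$, with $c_j=0$ if there are none. All pieces can be refined at once, so
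$$(\gamma'-\gamma)\sum w_jc_j\le\eta.$$
Fix $\pi$ and $c>c_j$. Inequality (3.2) fails at each of $c,\rho c,\rho^2c,\dots$. Adding the reversed inequalities gives
$$W_{\beta_j}(\infty)-W_{\beta_j}(c)\le\kappa\,[W_{\alpha_j}(\infty)-W_{\alpha_j}(c/\rho)]\le\kappa\,[W_{\alpha_j}(\infty)-W_{\alpha_j}(0)].$$
Apply Lemma 3.1(a) and let $c\downarrow c_j$. This proves (3.1) with $e_j=(2c_jE_{\beta_j}|X|^2)^{1/2}$. By the Cauchy–Schwarz inequality,
$$\sum w_je_j\le\Big(\frac{2\eta\,E_Q|b|^2}{\gamma'-\gamma}\Big)^{1/2},$$
which is at most $\delta$ for small $\eta$. □

**Theorem 3.1.** *Let $b$ be centered with a log-concave density, and let $\kappa>1$. For every $Q$ with $I_E(Q)<\infty$ and mean $z$, there is a law $Q'$ such that*
$$I_E(Q')\le\Gamma(\kappa)\,I_E(Q)\qquad\text{and}\qquad Q'\preceq z+\kappa b.$$

*Proof:* Suppose first that $L$ is bounded, and take the splitting of Lemma 3.2. By (F4), we can couple $X_j\sim\beta_j$ so that the law $\bar Q$ of $X=\sum w_jX_j$ satisfies $I_E(\bar Q)\le\Gamma'I_E(Q)$.

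Let $v(x)=\max_{y\in T}(y\cdot x-a_y)$, where $T$ is a finite subset of the unit ball. Let $Y$ be a maximizing index at $X$, and let $\pi$ be its law. For this $\pi$,
$$\sum w_jW_{\beta_j}(0)=z\cdot EY,\qquad\sum w_jW_{\alpha_j}(0)=0,\qquad\sum w_jW_{\alpha_j}(\infty)\le W_P(\infty).$$
The last inequality holds because a mixture of couplings of $(\alpha_j,\pi)$ is a coupling of $(P,\pi)$. Using (3.1),
$$
\begin{aligned}
E_{\bar Q}v&=\sum w_jE\,X_j\cdot Y-Ea_Y\\
&\le z\cdot EY+\kappa W_P(\infty)-Ea_Y+\delta\\
&\le Ev(z+\kappa b)+\delta.
\end{aligned}
$$
In the last step we used $(z+\kappa b)\cdot Y-a_Y\le v(z+\kappa b)$, which holds in every coupling of $b$ and $Y$.

For general $Q$, apply this to $Q_n=Q(\,\cdot\mid L\le n)$, with $\Gamma'_n\downarrow\Gamma(\kappa)$ and $\delta_n\downarrow0$. The means and entropies of $Q_n$ converge to those of $Q$. By (F1), a subsequence of the resulting laws $\bar Q_n$ converges weakly to some $Q'$ with $I_E(Q')\le\Gamma(\kappa)I_E(Q)$.

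Let $v$ be polyhedral and bounded below, and scale it so that its slopes lie in the unit ball. Along the subsequence,
$$E_{Q'}v\le\liminf E_{\bar Q_n}v\le Ev(z+\kappa b).\qquad\square$$

**Example 3.1** [The dilation is needed]. Let $b=\xi-1$ with $\xi$ standard exponential, and let $z=2(\kappa-1)$. Making $\xi$ exponential with mean $1+z$ costs $z-\log(1+z)\le2(\kappa-1)^2$. Any $Q'\preceq z+\kappa b$ is carried by $\{\xi\ge\kappa-1\}$, so $I_E(Q')\ge\kappa-1$. Thus $\Gamma(\kappa)$ cannot be replaced by a number smaller than $1/(2(\kappa-1))$, and no finite constant works for $\kappa=1$.

## 4. A Characterization of the Kernels That Give an Accurate Penalty

For every kernel and every closed proper convex $v$, Jensen's inequality gives

$$\inf_z\{v(z)+p\Pi_\phi(z)\}\le S_p(v(b)).\tag{4.1}$$

We now determine when (4.1) has a dimension-free converse.

**Theorem 4.1.** *Let φ be a kernel that is finite on $[0,\infty)$ and does not vanish identically on $[1,\infty)$. The following are equivalent.*

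(a) *φ satisfies* (G).

(b) *There is $c>0$, depending only on φ, with the following property. For every $m$, every centered $b$ in $\mathbb R^m$ with a log-concave density, and every $Q$ with $I_\phi(Q)<\infty$ and mean $z$, there is $Q'$ such that*
$$I_\phi(Q')\le I_\phi(Q)\qquad\text{and}\qquad Q'\preceq cz+4b.$$

(c) *There are $c>0$ and $\kappa\ge1$, depending only on φ, such that for all such $b$, all closed proper convex $v$ and all $p>0$,*
$$S_p(v(b))\le\inf_z\{Ev(cz+\kappa b)+p\Pi_\phi(z)\}.\tag{4.2}$$

*When these conditions hold, one may take $\kappa=4$.*

*Proof:* The implication (b) ⇒ (c), with $\kappa=4$, follows from the definitions.

**(c) ⇒ (a).** Take $b=\xi-1$ as in Example 3.1, and $p=1$. Given $t\ge1$ and $\lambda\ge1$, put $z=(t+\kappa-1)/c$, so that $z\le\kappa t/c$.

Let $v$ equal $0$ on $[t-1,\infty)$ and $+\infty$ elsewhere. Then $Ev(cz+\kappa b)=0$. Any $Q$ with $E_Qv<\infty$ is carried by an event of $P$-probability $e^{-t}$. By Jensen's inequality, $S_1(v(b))\ge\psi(t)$.

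The law $(1-\lambda^{-1})P+\lambda^{-1}P(\,\cdot\mid\xi\ge\lambda z)$ has mean $z$. By convexity and (2.1), its divergence is at most $(\psi(\lambda z)+\phi(0))/\lambda$. Therefore (4.2) gives
$$\lambda\psi(t)\le\psi(\kappa\lambda t/c)+\phi(0).$$
Choose $t_0\ge1$ with $\psi(t_0)>0$, and put $\lambda_0=1+\phi(0)/\psi(t_0)$. Replacing $\lambda$ by $\lambda_0\lambda$ gives $\lambda\psi(t)\le\psi(\kappa\lambda_0\lambda t/c)$ for $t\ge t_0$. This is (G).

**(a) ⇒ (b).** Enlarge the constant in (G) so that $C\ge4$ and $\psi(C)>0$. Taking $\lambda=\log r/(Cs)$ in (G), we get
$$\phi(r)\ge\frac{\psi(s)}{Cs}\,r\log r\qquad\text{for }s\ge C,\ \log r\ge Cs.\tag{4.3}$$
Write $I=I_\phi(Q)$ and $t=I_E(Q)$. By (4.3), $t$ is finite. Put $C_1=C(2+\phi(0)/\psi(C))$. In each of two cases we show that every sufficiently small $c$ works, with a threshold depending only on φ.

*Case 1: $t\ge CC_1$.* Let $s=t/C_1$, so that $s\ge C$. Since $E[L\log L;\ \log L\ge Cs]\ge t-Cs$, inequality (4.3) gives
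$$I\ge\psi(s)\,(C_1/C-1)\ge\psi(s)+\phi(0).$$
By (2.1), every density in $\mathcal H=\{H:\ 0\le H\le e^s,\ EH=1\}$ has divergence at most $I$.

Let $c\le1/(20C_1)$. Apply Theorem 3.1 with $\kappa=4$ to $(1-c)P+cQ$. We obtain $Q_1\preceq cz+4b$ with $I_E(Q_1)\le5ct\le s/4$.

For a Lipschitz convex $v$, Proposition 2.1 shows that $\{v(b)\le E_{Q_1}v\}$ has probability at least $e^{-s}$. Conditioning on this event gives
$$\min_{H\in\mathcal H}\ \{E[Hv(b)]-Ev(cz+4b)\}\le0.$$
The expression in braces is affine in $H$ and in $v$, and weak\* continuous in $H$. The set $\mathcal H$ is convex and weak\* compact. By the minimax theorem [9], a single $H\in\mathcal H$ works for all such $v$. It defines $Q'$.

*Case 2: $t<CC_1$.* By Proposition 2.3, it suffices to find a density $L'\le2$ with $E[L'b]=cz$ and $E\phi(L')\le I$.

Put $k=\lceil e^{C^2}\rceil$, $L_1=\min(L,k)$ and $\theta=E(L-L_1)$. Then
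$$L-L_1=\sum_{n\ge k}\ell_n,\qquad\ell_n=\min\{1,(L-n)_+\}.$$
Let $q_n=E\ell_n$, and omit the indices with $q_n=0$. The density $\ell_n/q_n$ has entropy at most $\log(1/q_n)$. Apply Proposition 2.2 with
$$s_n=\max\{4,\ \log(1/q_n)-2\log n\},\qquad\lambda_n=4+2\log n.$$
This gives densities $H_n\le e^{s_n}$ such that $E[\ell_nb]=q_n\lambda_nE[H_nb]$.

Let $a=\sum q_n\lambda_n$. Since $\ell_n>0$ only when $n<L$, we have $a\le6E[L\log L;\ L>k]$. Using $L\log L\ge-1$, and then (4.3) with $s=C$,
$$a\le6(CC_1+1),\qquad a\le\frac{6C^2}{\psi(C)}\,I.\tag{4.4}$$
Define $G=\sum q_n\lambda_n(H_n-1)$. Since $q_ne^{s_n}\le e^4q_n+n^{-2}$, the series converges uniformly, and
$$|G|\le e^4a+\sum_{n\ge k}\lambda_nn^{-2}\le C_2,$$
where $C_2$ depends only on φ. Moreover,
$$EG=0,\qquad E|G|\le2a,\qquad E[Gb]=E[(L-L_1)b].$$

Let $c\le1/(4(k+C_2))$, and set
$$L'=cL_1+c(1+\theta)+\tfrac12(1+2cG)+(\tfrac12-2c)\cdot1.$$
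Then $0\le L'\le2$, $EL'=1$ and $E[L'b]=cz$.

Put $C_3=\max\{\phi(0),\phi(2)\}$, so that $\phi(1+r)\le C_3|r|$ for $|r|\le1$. The formula for $L'$ is a convex combination. Hence (2.2) and (4.4) give
$$E\phi(L')\le2cI+2cC_3a\le c\Big(2+\frac{12C^2C_3}{\psi(C)}\Big)I.$$
This is at most $I$ for small $c$. □

**Example 4.1** [The boundary]. Let φ be a finite kernel with $\phi(r)\sim r(\log r)^\beta$ as $r\to\infty$, where $\beta\ge0$. Then $\psi(t)\sim t^\beta$, so (4.2) holds with uniform constants exactly when $\beta\ge1$. In particular, superlinear growth of φ is not sufficient.

## 5. A Two-Sided Estimate of the Risk-Averse Certainty Equivalent

For $R_p$, condition (G) is not needed. For seminorms, the first lemma is a form of Zhang's theorem [16], up to constants. We need it without symmetry, so we include a proof.

**Lemma 5.1.** *Let $f:\mathbb R^m\to[0,\infty)$ be sublinear. Let $dQ/dP$ be bounded and $I_E(Q)\le t$, where $t>0$. Then*
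$$E_Qf\le2Ef(b)+3\sup_{B_t}f.$$

*Proof:* By monotone approximation, assume that $f(x)=\max_{y\in T}y\cdot x$ with $T$ finite and $0\in T$. Let $\pi$ be the law under $Q$ of a maximizing index.

Fix an integer $j\ge1$. Take any couplings $(X_0,Y)$ of $(P,\pi)$ and $(X_1,Y)$ of $(Q,\pi)$ with information at most $(j-1)t$ and $(j+1)t$, respectively. Given $Y$, couple $X_0$ and $X_1$ by (F4) with $\varepsilon=1/3$. By (F2), $M=\frac23X_0+\frac13X_1$ satisfies
$$I(M;Y)\le\tfrac23(j-1)t+\tfrac13(j+2)t=jt.$$
Lemma 3.1(b) therefore gives
$$W_Q((j+1)t)-W_Q(jt)\le2\,[W_P(jt)-W_P((j-1)t)].$$
Summing over $j$, we get $E_Qf\le W_Q(\infty)\le W_Q(t)+2Ef(b)$.

Consider a coupling admissible for $W_Q(t)$, with conditional laws $Q_y$ and conditional means $z_y$. By (F2), $\sum\pi_yI_E(Q_y)\le2t$. Since $B_{\lambda t}\subset\lambda B_t$ for $\lambda\ge1$,
$$y\cdot z_y\le f(z_y)\le\big(1+I_E(Q_y)/t\big)\sup_{B_t}f.$$
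Hence $W_Q(t)\le3\sup_{B_t}f$. □

**Lemma 5.2.** *Let $v:\mathbb R^m\to\mathbb R$ be convex and let $t\ge1$. If*
$$a>\max\Big\{Ev(10b),\ \sup_{z\in B_t}v(10z)\Big\},$$
*then $P\{v(b)\ge a\}<e^{-t}$.*

*Proof:* Normalize $v(0)=0$, so that $a>0$. Let $f$ be the gauge of $\{v\le a\}$. By convexity, $f\le1+v_+/a$, and $f\ge1$ on $\{v\ge a\}$. The hypothesis gives $f\le1/10$ on $B_t$.

Choose $y\in\partial v(0)$ and put $A=\{y\cdot b>0\}$. The density $1+1_A-P(A)$ is at most 2, so the corresponding mean $z$ lies in $B_t$. Thus
$$Ev_-(10b)\le10E(y\cdot b)_-=10E(y\cdot b)_+=10\,y\cdot z\le v(10z)\le a.$$
It follows that $Ev_+(10b)\le2a$, and so $Ef(b)\le3/10$.

Suppose that $P\{v(b)\ge a\}\ge e^{-t}$. Applying Lemma 5.1 to the law conditioned on this event gives $1\le\frac6{10}+\frac3{10}$, which is false. □

For $\kappa>0$ define

$$N_\kappa(v)=\max\Big\{Ev(\kappa b),\ \sup_{z\in\operatorname{dom}\Pi_\phi}\,[v(\kappa z)-p\Pi_\phi(z)]\Big\}.$$

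The first term is risk-neutral and the second is deterministic. Both are nondecreasing in $\kappa$, because $Eb=0$ and $\Pi_\phi$ is convex with minimum at $0$.

**Theorem 5.1.** *Let φ be a kernel with $\phi(1/2)\le\phi(K)$ for some $K\ge1$, and put $\kappa=10^6K$. For every centered $b$ with a log-concave density, every closed proper convex $v$ and every $p>0$,*
$$N_1(v)\le R_p(v(b))\le N_\kappa(v).$$

*Proof:* The lower bound follows from the choice $Q=P$ and from Jensen's inequality.

For the upper bound, replace φ by $p\phi$, so that $p=1$. By monotone approximation we may assume that $v$ is polyhedral, and we normalize $v(0)=0$. Let $N=N_{320}(v)\ge0$, and let $I=I_\phi(Q)<\infty$. We shall prove
$$E_Qv\le3030K\,(N+I).\tag{5.1}$$
This suffices. Indeed, put $\lambda=3030K$ and apply (5.1) to $v(\lambda\,\cdot)$. Since $v(x)\le v(\lambda x)/\lambda$, we get $E_Qv-I\le N_{320\lambda}(v)\le N_\kappa(v)$.

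Assume $N<\infty$. Choose $y\in\partial v(0)$ and put $w(x)=v(x)-y\cdot x\ge0$. Since $b$ is centered, $Ew(rb)=Ev(rb)\le N$ for $0\le r\le320$.

Let $s\ge4$ and $z\in B_{4s}$. By Proposition 2.2 there is a density $H\le e^s$ with
$$10z=160E[Hb]=320E\big[\tfrac{1+H}2\,b\big].$$
From (2.1) and Jensen's inequality, respectively,
$$v(10z)\le N+\psi(s)+\phi(\tfrac12),\qquad w(10z)\le e^sN.\tag{5.2}$$

For $f\in\{v,w\}$, define
$$s_f(x)=\max\Big\{4,\ -\tfrac14\log P\{f(b)\ge f(x)\}\Big\}.$$
As in the proof of Proposition 2.1, $Ee^{2s_f(b)}\le e^8+2<55^2$. Apply Lemma 5.2 with $t=4s_f(x)$ and $a=f(x)$. Together with (5.2), it shows that almost everywhere
$$v\le N+\psi(s_v)+\phi(\tfrac12),\qquad w\le e^{s_w}N.\tag{5.3}$$

Put $L_1=\min(L,Ke^{s_v})$ and $L_2=L-L_1$. Then
$$E_Qv=E[L_1w]+y\cdot E[L_1b]+E[L_2v].$$
We bound the three terms in turn.

By (5.3) and the Cauchy–Schwarz inequality, $E[L_1w]\le55^2KN$.

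Let $\theta=EL_2$. By (2.2), the density $(L_1+1+\theta)/2$ has divergence at most $I$, and the corresponding mean is $\frac12E[L_1b]$. Hence
$$160\,y\cdot E[L_1b]\le v\big(160E[L_1b]\big)\le N+I.$$

On $\{L_2>0\}$ we have $L\ge K$ and $L\ge e^{s_v}$. Since $\phi(r)/r$ is nondecreasing on $[1,\infty)$, on this event
$$\psi(s_v)\le\phi(L)/L,\qquad\phi(\tfrac12)\le\phi(K)\le K\phi(L)/L.$$
By (5.3), $E[L_2v]\le N+(K+1)I$.

Adding the three bounds proves (5.1). □

The constant has not been optimized. The theorem also makes no claim about computation, since the supremum in $N_\kappa$ is in general a nonconcave maximization.

**Example 5.1** [Conditional value-at-risk]. Let $0<\varepsilon<1$, and let φ equal $0$ on $[0,1/\varepsilon]$ and $+\infty$ beyond. Then $R_p$ is the mean of the worst $\varepsilon$-fraction of outcomes, and $K=1$ is admissible. The deterministic term is the robust value $\sup\{v(\kappa z):\ z\in Z_{\log(1/\varepsilon)}\}$. One dilation therefore serves all confidence levels and all dimensions.

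## 6. The Accuracy of $(DP)_\phi$ for Right-Hand Side Programs

Let the value function $v$ of (SP-RHS) be closed, proper and convex. By (1.1), the left side of (4.1) is $\inf(DP)_\phi$, so Theorem 4.1 applies directly. For the entropic kernel, where $S_p(X)=-p\log Ee^{-X/p}$, the constants are explicit and the shift need not be reduced.

Let $d(p)$ be the optimal value of the entropic surrogate with parameter $p$. Put

$$\omega=E\sup\{y\cdot b:\ v^*(y)<\infty\}\in[0,\infty].$$

This is the mean width of the set of dual feasible multipliers. It does not depend on $p$.

**Theorem 6.1.** *Let $b$ be centered with a log-concave density, and let $v$ be closed, proper and convex, with $\omega<\infty$. For all $p>0$ and $\kappa>1$,*
$$d(p)\le S_p(v(b))\le d\big(\Gamma(\kappa)p\big)+\kappa\omega.$$
*In particular, $d(p)\le S_p(v(b))\le d(5p)+4\omega$.*

*Proof:* The first inequality is (4.1). Since $v=v^{**}$, we have $Ev(z+\kappa b)\le v(z)+\kappa\omega$. For $Q$ with finite entropy and mean $z$, the law $Q'$ of Theorem 3.1 therefore gives
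$$S_p(v(b))\le v(z)+\kappa\omega+p\,\Gamma(\kappa)I_E(Q).$$
Minimize over $Q$. □

The penalty was designed to measure violation of the constraints in the mean. For log-concave data it also controls the probability that they all hold simultaneously. Write $P_E(x)=\inf\{I_E(Q):\ E_Qb\le g(x)\}$.

**Theorem 6.2.** *Let $b$ be centered with a log-concave density. Let $\sigma\in\mathbb R^m$ have positive entries with $E\max_i b_i/\sigma_i\le1$. Then, for every $x$,*
$$P\{g(x)\ge b\}\le e^{-P_E(x)},\qquad P\{g(x)+4\sigma\ge b\}\ge e^{-10P_E(x)-2}.$$

*Proof:* If $\{g(x)\ge b\}$ has positive probability, the law conditioned on this event is admissible in the definition of $P_E(x)$. This gives the first inequality.

For the second, put $f(\zeta)=\max_i(\zeta_i-g_i(x))/\sigma_i$. Let $Q$ have finite entropy and mean $z\le g(x)$. Theorem 3.1 gives $Q'$ with $I_E(Q')\le5I_E(Q)$ and $E_{Q'}f\le Ef(z+4b)\le4$. By Proposition 2.1,
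$$P\{f(b)\le4\}\ge e^{-10I_E(Q)-2}.$$
Optimize over $Q$. □

Finally, consider general constraints $g(x,b)\le0$ with each $g_i(x,\cdot)$ finite and convex. The penalty of [5] is then $P_\phi(x)=p\inf\{I_\phi(Q):\ E_Qg(x,b)\le0\}$. Let φ satisfy the hypotheses and condition (a) of Theorem 4.1. The law $Q'$ in part (b) serves all the constraints at once, so

$$p\inf\{\Pi_\phi(z):\ g(x,z)\le0\}\ \le\ P_\phi(x)\ \le\ p\inf\{\Pi_\phi(z):\ Eg(x,cz+4b)\le0\}.$$

Thus, for log-concave data, the minimization over all distributions is enclosed between two minimizations over a single shift of the data, with $c$ depending only on φ.

## REFERENCES

1. Ambrosio, L., Gigli, N. and Savaré, G., *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed., Birkhäuser, 2008.

2. Bai, Y., Wu, X. and Özgür, A., "Information Constrained Optimal Transport: From Talagrand, to Marton, to Cover", *IEEE Trans. Inform. Theory*, 69 (2023).

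3. Bednorz, W., Martynek, R. and Meller, R., "Sudakov Minoration for Unconditional Log-Concave Vectors", arXiv:2609.31782.

4. Ben-Tal, A., "The Entropic Penalty Approach to Stochastic Programming", *Math. Oper. Res.*, 10 (1985), pp. 263–279.

5. Ben-Tal, A. and Teboulle, M., "Penalty Functions and Duality in Stochastic Programming via φ-Divergence Functionals", Research Report CCS 499, University of Texas at Austin, 1984.

6. Ben-Tal, A. and Teboulle, M., "An Old-New Concept of Convex Risk Measures: The Optimized Certainty Equivalent", *Math. Finance*, 17 (2007), pp. 449–476.

7. Dupuis, P. and Ellis, R.S., *A Weak Convergence Approach to the Theory of Large Deviations*, Wiley, 1997.

8. Eldan, R., "Taming Correlations Through Entropy-Efficient Measure Decompositions with Applications to Mean-Field Approximation", *Probab. Theory Related Fields*, 176 (2020), pp. 737–755.

9. Fan, K., "Minimax Theorems", *Proc. Nat. Acad. Sci. USA*, 39 (1953), pp. 42–47.

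10. Latała, R., "Weak and Strong Moments of Random Vectors", *Banach Center Publ.*, 95 (2011), pp. 115–121.

11. Liu, J., "Simple and Sharp Generalization Bounds via Lifting", arXiv:2508.18682.

12. McCann, R.J., "A Convexity Principle for Interacting Gases", *Adv. Math.*, 128 (1997), pp. 153–179.

13. Mendelson, S., Milman, E. and Paouris, G., "Generalized Dual Sudakov Minoration via Dimension-Reduction: A Program", *Studia Math.*, 244 (2019), pp. 159–202.

14. Paouris, G., "Concentration of Mass on Convex Bodies", *Geom. Funct. Anal.*, 16 (2006), pp. 1021–1049.

15. Prékopa, A., "Logarithmic Concave Measures with Application to Stochastic Programming", *Acta Sci. Math. (Szeged)*, 32 (1971), pp. 301–316.

16. Zhang, H., "Weak and Strong Moments of Log-Concave Measures", arXiv:2611.18867.
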